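# How Many Noise Features Can Pseudo-Labels Make Significant? Sharp Limits for Iterative Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative clustering methods such as i-IF-Learn test each feature against pseudo-labels computed from the same data. The guarantee for i-IF-Learn allows $O(\log^2 p)$ false selections, but its proof treats the pseudo-labels as independent of the noise. We determine what can replace this bound when they are not. Consider two clusters, $p$ independent Gaussian noise features, $n=p^{\theta+o(1)}$ samples with $0<\theta<1$, and a $z$-score threshold $v\sqrt{2\log(p/n)}$ with fixed $v>1$. In units of $n/(2\log(p/n))$, the worst labeling makes $\mathrm{OPT}(v)+o(1)$ noise features significant, for an explicit constant $\mathrm{OPT}(v)$. We construct polynomial-time $T$-round procedures that approach a second constant $\mathrm{ALG}_T(v)$, the value of a scalar variational problem. For fixed $T$, no procedure that alternates marginal screening with relabeling does more, provided it selects at most $np^{o(1)}$ features. No $o(\sqrt n)$-Lipschitz algorithm exceeds $\mathrm{ALG}(v)=\sup_T\mathrm{ALG}_T(v)$. Finally, $\mathrm{ALG}(v)<\mathrm{OPT}(v)$ for every $v>1$. As $v\downarrow1$, the two have orders $\log^2(1/(v-1))$ and $1/(v-1)$.

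## 1 INTRODUCTION

In high-dimensional clustering, most of the $p$ features are unrelated to the labels of the $n$ samples. A popular strategy alternates two steps. One screens the features against the current pseudo-labels, and the other clusters the samples on the features that pass.

Ma, Wang and Fan (2026) develop this strategy in i-IF-Learn, whose score combines a Kolmogorov–Smirnov (KS) statistic with a pseudo-label $F$-statistic. Their Theorem 3.1 states that sufficiently informative pseudo-labels, including those of the previous round, yield all influential features and at most $C_0\log^2p$ others. The proof assigns to the $F$-statistic of each noise feature its null distribution. This is justified when the pseudo-labels are independent of the noise features. Inside the loop they are not: a noise feature selected by chance helps to determine the labels against which it is tested next.

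How many noise features can this feedback make significant? A fixed labeling gives $O(1)$ of them at the Bonferroni level. We show that iteration can give order $n/\log p$, and we find the leading constant. Exhaustive search over labelings reaches a strictly larger constant.

### 1.1 Related Work

IFPCA (Jin and Wang, 2016) screens features before clustering, and sparse $k$-means (Witten and Tibshirani, 2010) alternates the two tasks. It is well known that testing after clustering inflates significance. Gao, Bien and Witten (2024) correct for this by conditioning on the output of a specified clustering method. Jha et al. (2026) restore the calibration of a KS screen by clustering and testing on different features. Fan, Shao and Zhou (2018) study maximal spurious correlations with a fixed response. These works do not determine how many false selections a fitted labeling can produce.

Our question is also a random optimization problem. Gamarnik and Li (2018) give an incremental greedy algorithm for finding a large-average submatrix of a Gaussian matrix, and Bhamidi, Gamarnik and Gong (2025) prove sharp bounds for online algorithms. The closest work is on projection pursuit. Montanari and Zhou (2024) describe efficiently attainable projections of $p$ Gaussian points in $\mathbb R^n$ when $p/n$ is fixed. Huang, Sellke and Sun have announced Lipschitz thresholds for perceptron models in that regime. Here $p/n$ grows polynomially, and the features counted form a vanishing fraction of all features.

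We borrow several ideas. Our use of fresh blocks follows Gamarnik and Li. Describing an algorithm by a bounded martingale follows El Alaoui, Montanari and Sellke (2021). Lipschitz algorithms are the class of Huang and Sellke (2025), who prove hardness for spin glasses by a branching overlap gap property. Our proof uses a potential function instead. For $\mathrm{OPT}$, we combine planting, as in Mossel et al. (2025), with concentration, as in Frieze (1990).

### 1.2 Our Contribution

All results concern two clusters, independent Gaussian noise features and $n=p^{\theta+o(1)}$ with $0<\theta<1$.

- We show that label accuracy alone does not control false selections. Pseudo-labels with 99% accuracy can rank $n/\log^5p$ noise features above every influential feature of strength $\log^2p/\sqrt n$.
- We find the exact first-order maximum, over all labelings, of the number of significant noise features.
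- For each fixed $T$, we find the corresponding maximum over $T$-round procedures that select at most $np^{o(1)}$ features. The marginal scores and the clustering step are arbitrary.
- We prove that the limit of these constants is the exact threshold for $o(\sqrt n)$-Lipschitz algorithms. It lies strictly below the maximum over all labelings, by a factor that diverges as $v\downarrow1$.

### 1.3 Organization

Section 2 gives the construction. Section 3 defines the classes of procedures and states the theorems. Section 4 discusses their scope, and the appendix contains the proofs.

## 2 ALGORITHM: ITERATIVE SELECTION OF NOISE FEATURES

Let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$. Write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n=\|a\|/\sqrt n$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set
$$L=\log(p/n),\qquad \nu=\frac{n}{2L},\qquad u_j(m)=\frac{m^\top x_j}{\sqrt{2Ln}},\qquad N_v(m)=\#\{j:|u_j(m)|\ge v\}.$$
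For a labeling $m\in\{\pm1\}^n$, the $z$-score of feature $j$ is $\sqrt{2L}\,u_j(m)$. For a set $S$ with signs $\varepsilon_j$, put $g_S=|S|^{-1/2}\sum_{j\in S}\varepsilon_jx_j$. Then
$$\sum_{j\in S}\varepsilon_ju_j(m)=\sqrt{|S|\nu}\,\langle m,g_S\rangle_n. \tag{1}$$

A selected noise feature gains from both steps of a round. First, the best $c\nu$ features in a fixed direction with $\|m\|_n=1$ have $u_j(m)\approx1$. If the final label has component $\rho$ in that direction, they keep a score $\rho$. Second, relabeling can fit the remaining part of these features. By (1), a correlation $a$ with its normalized sum adds $a/\sqrt c$. One round therefore carries about $\nu a^2/(v-\rho)^2$ features to level $v$.

### 2.1 Relabeling Schemes

A *$T$-step scheme* describes the history of one sample. It consists of:

- a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$;
- standard normal variables $G_t$ that are $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$;
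- a random variable $Y\in[-1,1]$, the final soft label.

With $a_t=E[YG_t]$ and $\rho_t=\|E[Y\mid\mathcal F_{t-1}]\|_2$, define
$$\mathrm{ALG}_T(v)=\sup_{\text{schemes}}\ \sum_{t=1}^T\frac{a_t^2}{(v-\rho_t)^2},\qquad \mathrm{ALG}(v)=\sup_T\mathrm{ALG}_T(v). \tag{2}$$
Since $\sum a_t^2\le1$ and $\rho_t\le1$, both are finite and continuous in $v>1$. The choice $Y=\operatorname{sign}G_1$ shows that both are at least $2/(\pi v^2)$.

The screening direction at step $t$ is $U_t=E[Y\mid\mathcal F_{t-1}]/\rho_t$, with $U_t=1$ if $\rho_t=0$. Thus $\|U_t\|_2=1$ and $E[YU_t]=\rho_t$. By sampling successively from conditional laws, we can realize the joint law of these variables as
$$U_t=f_t(\omega,G_1,\dots,G_{t-1}),\qquad Y=f(\omega,G_1,\dots,G_T),$$
where the seed $\omega$ is independent of the $G_t$.

### 2.2 The Iterative Loop

Each sample receives an independent seed, and $f_t$ and $f$ act coordinatewise.

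> **Algorithm 1.**
> **Require:** $X$, functions $f_1,\dots,f_T,f$, and sizes $s_1,\dots,s_T$.
>
> Take disjoint blocks $B_1,\dots,B_T$ of $\lfloor p/T\rfloor$ features. Define $\tau_t$ by $|B_t|\Phi(-\tau_t)=s_t$. For $t=1,\dots,T$:
>
> **Step 1 (screen).** Let $m_t=f_t(\omega,g_1,\dots,g_{t-1})$ and $e_t=m_t/\|m_t\|$. For $j\in B_t$, compute $\xi_j=e_t^\top x_j$. Select $S_t=\{j\in B_t:\xi_j>\tau_t\}$.
>
> **Step 2 (learn).** With weights $b_j=\min\{1,L(\xi_j-\tau_t)_+\}$, set $g_t=s_t^{-1/2}\sum_{j\in S_t}b_j(x_j-\xi_je_t)$.
>
> **Output:** $\hat\ell_i=\operatorname{sign}(y_i-\omega_i')$, where $y=f(\omega,g_1,\dots,g_T)$ and the $\omega_i'$ are independent and uniform on $[-1,1]$.

## 3 MODEL ASSUMPTIONS AND THEORETICAL LIMITS

Throughout, $p\to\infty$ and $n=p^{\theta+o(1)}$, with $\theta\in(0,1)$ and $v>1$ fixed. "With high probability" means with probability tending to one.

We first show that the $O(\log^2p)$ bound cannot follow from the accuracy of the pseudo-labels. The signal strength below is the one in Theorem 3.2 of Ma, Wang and Fan.

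**Proposition 3.1.** *Let $\ell$ be uniform on $\{\pm1\}^n$, and let $x_j=\mu_j\ell+z_j$ with independent $z_j\sim N(0,I_n)$. Suppose that $|\mu_j|=\log^2p/\sqrt n$ for $o(p)$ influential features and $\mu_j=0$ for the rest. For every fixed $\eta\in(0,1/2)$ there is a data-dependent labeling with accuracy $1-\eta+o_P(1)$ for which, with high probability, at least $\lfloor n/\log^5p\rfloor$ noise features have larger absolute $z$-scores than every influential feature.*

From now on, $X$ has independent $N(0,1)$ entries, and a procedure may use an arbitrary seed independent of $X$. The upper bounds below also apply to the noise features of a mixture with $o(p)$ influential features. To see this, put the true labels and the influential columns into the seed.

For balanced labelings, $N_v$ also describes the $F$-test. The statistic is $F_j=(n-2)r_j^2/(1-r_j^2)$, where $r_j$ is the sample correlation of $x_j$ with $\hat\ell$. If $\sum_i\hat\ell_i=o(n)$, then $\sqrt\nu\,r_j=(1+o_P(1))u_j(\hat\ell)+o_P(1)$, uniformly in $j$. The level $p^{-\alpha}$ therefore corresponds to $v=\sqrt{\alpha/(1-\theta)}$. In particular, the Bonferroni level has $v>1$.

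To describe the worst labeling, let
$$\mathcal R(y)=\sup_{\lambda\ge0}\{\lambda y-\lambda^2/2-\log(2\Phi(\lambda))\}$$
be the upper-tail rate function of $|N(0,1)|$. Define $\mathrm{OPT}(v)$ as the unique $c>0$ with $\mathcal R(v\sqrt c)=c/2$.

**Theorem 3.2 (All labelings).** *In probability,*
$$\nu^{-1}\max_{m\in\{\pm1\}^n}N_v(m)\to\mathrm{OPT}(v).$$
*The limit is the same over $[-1,1]^n$, and over labelings with $|\sum_im_i|\le n^{2/3}$.*

Next we define two classes of procedures, both with output $\hat\ell\in[-1,1]^n$.

A *$T$-round screen-and-learn procedure* starts from its seed and from $\lfloor\sqrt n\rfloor$ bits of advice. The advice may be any function of the seed and all the data. In round $t$, the procedure chooses a measurable region $A_{t,j}\subset\mathbb R^n$ for each feature not yet selected. It selects $j$ if $x_j\in A_{t,j}$, and it then knows $x_j$ in full. The regions and the output may be arbitrary measurable functions of everything known so far.

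This class allows any marginal score, embedding and clustering method. The advice accounts for global quantities, such as the Higher Criticism threshold, the reliability weight and the empirical-null corrections. If these are stored within the advice budget, two-cluster i-IF-Learn with at most $T-1$ iterations belongs to the class.

A procedure is *stable* if there are a map $\tilde\ell(X,\text{seed})\in[-1,1]^n$ and an event of probability $1-o(1)$ on which two conditions hold. First, $\|\hat\ell-\tilde\ell\|_n=o(1)$. Second, for each seed, $\tilde\ell$ is $\Lambda$-Lipschitz in $X$ from the Frobenius norm to the Euclidean norm, where $\Lambda=o(\sqrt n)$. A stable procedure may use all features jointly.

**Theorem 3.3 (Construction).** *For all fixed $T$ and $\zeta>0$, there is an instance of Algorithm 1 with*
$$N_v(\hat\ell)\ge(\mathrm{ALG}_T(v)-\zeta)\,\nu$$
*with high probability. It is a stable $T$-round screen-and-learn procedure and takes $O(np)$ arithmetic operations. With high probability it selects $O(\nu)$ features and has $\sum_i\hat\ell_i=o(n)$.*

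The next two theorems show that this construction is optimal in both classes.

**Theorem 3.4 (Screen-and-learn procedures).** *Fix $T$, $\zeta>0$ and a sequence $M=np^{o(1)}$. For every $T$-round screen-and-learn procedure,*
$$P\big(\text{at most $M$ features are selected, and }N_v(\hat\ell)>(\mathrm{ALG}_T(v)+\zeta)\nu\big)\to0.$$

**Theorem 3.5 (Stable procedures).** *Every stable procedure satisfies $N_v(\hat\ell)\le(\mathrm{ALG}(v)+o_P(1))\,\nu$.*

Finally, we compare the constants.

**Theorem 3.6 (Gap).** *For every $v>1$, $\mathrm{ALG}(v)<\mathrm{OPT}(v)$. As $\delta=v-1\downarrow0$,*
$$\mathrm{OPT}(v)\sim\frac{\log2}{\delta},\qquad \mathrm{ALG}_T(v)\asymp\log\frac1\delta\cdot\min\Big\{T,\log\frac1\delta\Big\},$$
*with implied constants independent of $T$. In particular, $\mathrm{ALG}(v)\asymp\log^2(1/\delta)$.*

Thus, near $v=1$, the worst-case number of false selections is of order proportional to the number of rounds, up to about $\log(1/\delta)$ rounds. The gap also shows that Theorem 3.4 needs some limit on $M$, since a procedure that selects every feature can search all labelings.

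## 4 DISCUSSION

The theorems give an asymptotic correction for reusing the data. Suppose a procedure covered by Theorem 3.4 reports $R$ features with $|u_j(\hat\ell)|\ge v$. Its false discovery proportion is then at most $(\mathrm{ALG}_T(v)+o_P(1))\nu/R$. With $\mathrm{OPT}(v)$ in place of $\mathrm{ALG}_T(v)$, this holds for every procedure. Conversely, finding order $n/\log p$ highly significant features does not by itself show that pseudo-labels are reliable.

These are worst-case results over classes of procedures. We do not claim that i-IF-Learn itself attains them, and Theorems 3.4 and 3.5 do not cover every polynomial-time algorithm. We have no closed form for (2). More than two clusters and correlated noise features remain open.

## A TECHNICAL DETAILS AND PROOFS

### A.1 Tools

Let $\gamma$ denote standard Gaussian measure, and $B^r$ the closed $r$-neighborhood of a set $B$. Matrix norms without a subscript are operator norms. We use the following published results.

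**(F1)** If $H$ is $K$-Lipschitz, then $\gamma(H>E_\gamma H+t)\le e^{-t^2/(2K^2)}$ and $E_PH-E_\gamma H\le K\sqrt{2\,\mathrm{KL}(P\|\gamma)}$. Also $\gamma(B^r)\ge\Phi(\Phi^{-1}(\gamma(B))+r)$ (Boucheron et al., 2013).

**(F2)** The operator $\mathcal T_\varrho f(x)=Ef(\varrho x+\sqrt{1-\varrho^2}\,G)$, with $G\sim N(0,1)$, satisfies $\|\mathcal T_\varrho f\|_{1+\eta}\le\|f\|_{1+\eta\varrho^2}$ under $\gamma$ for $\eta\ge0$ (Nelson, 1973).

**(F3)** If $P(B)\le Q(B^r)+\eta$ for every closed $B$, then $P$ and $Q$ have a coupling whose distance exceeds $r$ with probability at most $\eta$ (Strassen, 1965).

**(F4)** Let $P'$ be the law of a Brownian motion $X(t)$, $t\in[0,1]$, conditioned on an event of probability $c$. There is an adapted drift $\eta$ such that $X(t)-\int_0^t\eta$ is a $P'$-Brownian motion and $E'\int_0^1\|\eta\|^2=2\log(1/c)$ (Föllmer's theorem; see Lehec, 2013).

The following lemma says that a sparse set of columns has only boundedly many atypical directions. It is proved in Section A.7.

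**Lemma A.1.** *Fix $C>0$ and $\epsilon\in(0,1)$. There is an integer $r$ such that, for large $p$, both statements below hold with probability at least $1-e^{-\sqrt n}$.*

*(a) For all $E\subset[p]$, $\|X_E\|\le(1+o(1))(\sqrt n+\sqrt{2L|E|})$.*

*(b) For all $|E|\le C\nu$ and all diagonal $D$ with entries in $[0,1/\epsilon]$, the matrix $X_E^\top DX_E$ has fewer than $r$ eigenvalues above $\operatorname{tr}D+\epsilon n$.*

If $k$ features have $|u_j(m)|\ge\|m\|_n+\epsilon$, then (a) gives $\sqrt k(\|m\|_n+\epsilon)\le(1+o(1))\|m\|_n(\sqrt\nu+\sqrt k)$. Hence, for fixed $\epsilon$ and simultaneously for all $\|m\|_n\le2$,
$$\#\{j:|u_j(m)|\ge\|m\|_n+\epsilon\}\le4\|m\|_n^2\,\nu/\epsilon^2. \tag{3}$$

### A.2 Proof of Proposition 3.1

Let $S$ contain $s=\lfloor n/\log^5p\rfloor$ noise features, and let $g=g_S$ with all signs positive. Obtain $\hat\ell$ by flipping $\ell_i$ whenever $\ell_ig_i<\Phi^{-1}(\eta)$. The accuracy tends to $1-\eta$, and $\langle\hat\ell,g\rangle_n\to c_\eta=2\varphi(\Phi^{-1}(\eta))>0$.

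For $j\in S$, the vector $x_j-g/\sqrt s$ is independent of $(\ell,g)$. For influential $j$, so is $z_j$. With high probability, each of these vectors contributes at most $2\sqrt{\log p}$ to its $z$-score. The $z$-scores in $S$ are therefore $(c_\eta+o_P(1))\log^{5/2}p$, while those of the influential features are $O(\log^2p)$. ∎

### A.3 Proof of Theorem 3.2

Substituting $\lambda=\kappa y$ gives
$$\mathcal R(y)/y^2=\sup_{\kappa\ge0}\{\kappa-\kappa^2/2-y^{-2}\log(2\Phi(\kappa y))\}.$$
The function $\log(2\Phi)$ is concave and vanishes at zero. So this continuous ratio, which is zero for $y\le\sqrt{2/\pi}$, increases strictly afterwards, with limit $1/2$. Hence $\mathrm{OPT}(v)$ is well defined and continuous, and $\mathcal R(v\sqrt c)-c/2$ has the sign of $c-\mathrm{OPT}(v)$. Below, $s=\lceil c\nu\rceil$.

**Step 1: Upper bound.** Let $c>\mathrm{OPT}(v)$. If $N_v(m)\ge s$ for some $m\in[-1,1]^n$, then by (1) some signed $s$-set has $\|g_S\|_1/n\ge v\sqrt c$. There are at most $(2ep/s)^s=e^{(c/2+o(1))n}$ signed sets. By Chernoff's bound, each has this property with probability at most $e^{-n\mathcal R(v\sqrt c)}$. The union bound tends to zero.

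**Step 2: A planted model.** Let $0<c<\mathrm{OPT}(v)$. Choose $y>\max(v\sqrt c,\sqrt{2/\pi})$ with $\mathcal R(y)<c/2$. Let $f(x)\propto e^{\lambda|x|}$ be the density with respect to $\gamma$ under which $E|x|=y$. Its relative entropy is $\mathcal R(y)$.

Under $P$, draw a uniform $s$-set $S$ with positive signs. Then give $X$ the density $\mathcal L_S=\prod_if(g_{S,i})$ with respect to $\gamma$. We have $\mathrm{KL}(P\|\gamma)=E_P\log E_{S'}\mathcal L_{S'}$, where $S'$ is an independent uniform $s$-set.

Condition on $S$ and $X_S$. If $S'\cap S=R$, the conditional mean of $\mathcal L_{S'}$ is
$$\mathcal L_R=\prod_i\mathcal T_\varrho f(g_{R,i}),\qquad\varrho^2=|R|/s,$$
with $\mathcal L_\emptyset=1$. This is also the density of $X_R$ given $S$. Moreover, $P(S'\cap S=R)\le(s/p)^{|R|}$. For $\eta\in(0,1)$, Jensen's inequality and subadditivity of $x^\eta$ give
$$\mathrm{KL}(P\|\gamma)\le\frac1\eta\log\sum_{R\subset S}(s/p)^{\eta|R|}\,\|\mathcal T_\varrho f\|_{1+\eta}^{(1+\eta)n}.$$
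Now $\log\|f\|_{1+x}=x\mathcal R(y)+O(x^2)$ and $s\log(p/s)\ge cn/2$. By (F2), each summand is at most $\exp\{\eta\varrho^2n[\mathcal R(y)+O(\eta)-c/2]\}$. This is at most 1 for a small fixed $\eta$. Thus $\mathrm{KL}(P\|\gamma)\le s\log2/\eta=o(n)$.

**Step 3: Transfer to pure noise.** Fix $v'\in(v,y/\sqrt c)$ and define
$$H(X)=\max_{m,\ |S|=s}\ \frac1s\sum_{j\in S}\min\{|u_j(m)|,v'\},$$
where $m$ ranges over labelings with $|\sum_i m_i|\le n^{2/3}$. Under $P$, the labeling $m=\operatorname{sign}g_S$ is admissible with high probability. For $j\in S$, the vector $x_j-g_S/\sqrt s$ is Gaussian and independent of $g_S$, so $u_j(m)=y/\sqrt c+o_P(1)$. Hence $E_PH\to v'$.

The function $H$ is $(cn)^{-1/2}$-Lipschitz, so (F1) and Step 2 give $E_\gamma H\to v'$. Since $H\le v'$, we get $H\to v'$ in probability under $\gamma$. The maximizing labeling therefore has $N_v\ge(1-o_P(1))s$. ∎

### A.4 Proof of Theorem 3.3

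**Step 1: Choice of parameters.** Take a nearly optimal scheme. Move any $G_t$ with $a_t=0$ into the seed, and change signs so that all remaining $a_t$ are positive. Approximate $f_t$ and $f$ in $L^2$ by bounded, piecewise linear Lipschitz functions, with $\|U_t\|_2=1$ and $|f|\le1$. Redefine $a_t=E[YG_t]$ and $\rho_t=E[YU_t]$. This changes the value in (2) arbitrarily little.

Add a uniform sign $\varepsilon$ to the seed, and replace each function $h(\omega,g)$ by $\varepsilon h(\omega,\varepsilon g)$. This makes $EY=0$ and preserves $a_t$ and $\rho_t$. For a small $\epsilon>0$, set $s_t=\nu a_t^2/(v+\epsilon-\rho_t)^2$. Then $\tau_t\sim\sqrt{2L}$.

**Step 2: Final scores.** Given the earlier blocks, the $\xi_j$ with $j\in B_t$ are independent standard normals. So $|S_t|$ and $\|b\|^2$ are both $(1+o_P(1))s_t$. All but $o_P(\nu)$ selected features have $b_j=1$ and $\xi_j\sim\sqrt{2L}$.

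Write $x_j-\xi_je_t=\Pi_tW_j$, where $\Pi_t=I-e_te_t^\top$ and the $W_j$ are fresh standard Gaussian vectors. Put $\bar W_t=\sum_jb_jW_j/\|b\|$. The $\bar W_t$ are independent standard Gaussian vectors, independent of the seed, and $\|g_t-\bar W_t\|_n\to0$. The Lipschitz property and the law of large numbers give, in probability,
$$\|m_t\|_n\to1,\qquad\langle\hat\ell,m_t\rangle_n\to\rho_t,\qquad\langle\hat\ell,\bar W_t\rangle_n\to a_t,\qquad\langle\hat\ell,\mathbf 1\rangle_n\to0.$$

Decompose
$$x_j=\xi_je_t+\frac{b_j}{\|b\|}\Pi_t\bar W_t+R_j.$$
Condition on the seed, the other blocks, the $\xi_j$ and $\bar W_t$. These determine $\hat\ell$, and $R_j$ is then centered Gaussian with covariance at most $I$. Its contribution to $u_j(\hat\ell)$ has variance at most $1/(2L)$. Therefore all but $o_P(\nu)$ features of $S_t$ have
$$u_j(\hat\ell)=\rho_t+a_t\sqrt{\nu/s_t}+o(1)=v+\epsilon+o(1).$$
Summing over $t$ proves the count.

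**Step 3: Stability.** Work on the event where Lemma A.1(a) holds, $|S_t|\le2s_t$ and $\|m_t\|_n\ge1/2$. Take two inputs $X,X'$ in this event, with the same seed, and let
$$d_t=\|X-X'\|_F+\sum_{k<t}\|g_k-g_k'\|.$$
Then $\|e_t-e_t'\|=O(d_t/\sqrt n)$. On $E=S_t\cup S_t'$ we have $\|X_E\|=O(\sqrt n)$, so $\|\xi_E-\xi'_E\|=O(d_t)$ and $\|b-b'\|=O(Ld_t)$. Since $g_t=s_t^{-1/2}\Pi_tXb$, it follows that $\|g_t-g_t'\|=O(L^{3/2}d_t)$.

Hence $y$ is $O(L^{3T/2})$-Lipschitz. Let $\tilde\ell_i$ be $L(y_i-\omega_i')$ clipped to $[-1,1]$. Then $\|\hat\ell-\tilde\ell\|_n=o_P(1)$, and the Lipschitz constant of $\tilde\ell$ is a power of $L$, which is $o(\sqrt n)$. ∎

### A.5 Proof of Theorem 3.4

Assume $M\ge n$ without loss of generality, and fix a small $\epsilon>0$. Fix the seed and the advice string, and abandon the run once more than $M$ features are selected. Each estimate below fails with probability at most $e^{-n^{2/3}}$. A union bound then covers all advice strings.

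We repeatedly use one consequence of Chernoff's bound. A sum of independent indicators with mean at most $np^{-c}$, for a constant $c>0$, exceeds $\nu/L$ with probability at most $e^{-\nu/L}$. We call such counts *negligible*.

**Step 1: Conditional laws of the columns.** Given the history before round $t$, the unselected columns are independent. Each has law $\gamma$ conditioned on missing its earlier regions. Reveal the set $I_t$ of newly selected indices before revealing their columns, and let $\mathcal H_t$ be the information at that moment. Given $\mathcal H_t$, the columns in $I_t$ are independent with laws $\gamma(\cdot\mid D_j)$. Here $\gamma(D_j)$ is the product of the conditional probabilities of the outcomes of feature $j$ in rounds $1,\dots,t$.

Discard a feature if, in some round, one of the following happens.

- It is selected although this had conditional probability below $e^{-(1+\epsilon)L}$. The mean count per round is at most $ne^{-\epsilon L}$.
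- It stays unselected although this had conditional probability below $e^{-\epsilon L}$. If more than $4M$ features are at such risk, the run is abandoned except with probability $e^{-M/4}$. Otherwise the mean count is at most $4Me^{-\epsilon L}$.

Both counts are negligible. Every remaining selected feature has $\gamma(D_j)\ge e^{-(1+T\epsilon)L}$.

A remaining feature that is never selected is conditioned on an event of measure at least $e^{-T\epsilon L}$. Given the final history, it has $|u_j(\hat\ell)|\ge v$ with probability at most $2e^{(T\epsilon-v^2)L}$. For $T\epsilon<v^2-1$, the number of such features is negligible as well.

**Step 2: A selected column is a Gaussian vector plus a short shift.** Put
$$\kappa=\sqrt{1+(T+1)\epsilon}+\sqrt\epsilon,\qquad R=\kappa\sqrt{2L}.$$
If $\gamma(B\mid D_j)>e^{-\epsilon L}$, then $\gamma(B)\ge e^{-(1+(T+1)\epsilon)L}$, and (F1) gives $\gamma(B^R)\ge1-e^{-\epsilon L}$. By (F3) we may write
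$$x_j=W_j+h_j,\qquad W_j\sim N(0,I_n),\qquad P(\|h_j\|>R)\le e^{-\epsilon L},$$
independently over the remaining $j\in I_t$, given $\mathcal H_t$. Add the $W_j$ to the later history; this does not change the law of the unselected columns. Discard the negligibly many features with $\|h_j\|>R$, and reset their $h_j$ to zero.

**Step 3: The shifts lie near a predictable subspace.** Let $\Sigma_t=\sum_jE[h_jh_j^\top\mid\mathcal H_t]$, which has trace at most $MR^2$. Let $P_t$ project onto its top $\lceil\sqrt n\rceil$ eigenvectors. The remaining eigenvalues are at most $MR^2/\sqrt n=o(\nu L)$.

The quantity $\|\sum_jh_jh_j^\top-\Sigma_t\|_F$ has conditional mean at most $R^2\sqrt M$. It changes by at most $2R^2$ when one $h_j$ changes. By the bounded differences inequality, it is at most $R^2(\sqrt M+\nu/L)$, except with probability $e^{-n^{1-o(1)}}$. Hence, for all $m\in[-1,1]^n$,
$$\frac1{2Ln}\sum_j\big(m^\top(I-P_t)h_j\big)^2=o(\nu). \tag{4}$$

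Let $S_t\subset I_t$ be a nonempty signed set of $c_t\nu$ undiscarded features with $\varepsilon_ju_j(\hat\ell)\ge v$. Define
$$g_t=|S_t|^{-1/2}\sum_{j\in S_t}\varepsilon_jW_j,\qquad y_t=\frac{\sqrt n}{R|S_t|}\sum_{j\in S_t}\varepsilon_jP_th_j.$$
Then $\|y_t\|_n\le1$. Summing the scores and applying Cauchy–Schwarz with (4) gives
$$\sqrt{c_t}\,\big(v-\kappa\langle\hat\ell,y_t\rangle_n\big)\le\langle\hat\ell,g_t\rangle_n+o(1). \tag{5}$$

**Step 4: Passage to a scheme.** Since $\log(M/\nu)=o(L)$, each $I_t$ has only $e^{o(n)}$ signed subsets of size $O(\nu)$. The unit $\|\cdot\|_n$-ball in the range of $P_t$ has a net of size $e^{O(\sqrt n)}$ at any fixed precision.

Fix a bounded Lipschitz function $\phi$. For fixed subsets and net points, $g_t$ is standard Gaussian given $\mathcal H_t$, while $y_1,g_1,\dots,y_t$ are $\mathcal H_t$-measurable. By Hoeffding's inequality and a union bound,
$$\frac1n\sum_i\Big[\phi(y_{1i},g_{1i},\dots,y_{ti},g_{ti})-\int\phi(y_{1i},g_{1i},\dots,y_{ti},z)\,\gamma(dz)\Big]$$
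is within any fixed tolerance of zero, uniformly over all choices, except with probability $e^{-\Omega(n)}$. Likewise $\|g_t\|_n\le2$ uniformly.

Suppose the theorem fails. Along a subsequence, choose realizations on which it fails and on which all these estimates hold. By a diagonal argument, we may let the tolerances tend to zero for a countable determining family of $\phi$. By Steps 1 and 2, we can choose the sets $S_t$ with $\sum_t c_t\to\mathrm{ALG}_T(v)+\zeta$. Omit the rounds in which $S_t$ is empty.

Along a further subsequence, each $c_t$ converges, and the empirical law of $(y_1,g_1,\dots,y_T,g_T,\hat\ell)$ converges to that of a vector $(U_1,G_1,\dots,U_T,G_T,Y)$. Each $G_t$ is standard normal and independent of its predecessors. The limit is therefore a scheme, with $\mathcal F_{t-1}$ generated by the predecessors of $G_t$.

We have $\|U_t\|_2\le1$, so $E[YU_t]\le\rho_t$. The inner products in (5) converge, because $\hat\ell$ is bounded and the other vectors have bounded second moments. Thus $\sqrt{c_t}(v-\kappa\rho_t)\le a_t$ in the limit, and
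$$\mathrm{ALG}_T(v)+\zeta=\sum_tc_t\le\mathrm{ALG}_T(v-\kappa+1).$$
For small $\epsilon$, this contradicts the continuity of $\mathrm{ALG}_T$. ∎

### A.6 Proof of Theorem 3.5

By (3), $N_v(\hat\ell)\le N_{v-\epsilon}(\tilde\ell)+o_P(\nu)$ for every $\epsilon>0$. It therefore suffices to treat $\tilde\ell$, along an arbitrary sequence of fixed seeds. Extend it by Kirszbraun's theorem and project onto the cube. We may thus assume that $\tilde\ell:\mathbb R^{n\times p}\to[-1,1]^n$ is $\Lambda$-Lipschitz everywhere.

**Step 1: Revealing the data gradually.** Let $X(t)$ be a matrix Brownian motion with $X(1)=X$, and set $m(t)=E[\tilde\ell\mid X(t)]$. Then
$$dm=\sum_jJ_j\,dx_j,$$
where $J=[J_1,\dots,J_p]\in\mathbb R^{n\times np}$ has $\|J\|\le\Lambda$. Let $\sigma_i$ be the norm of row $i$ of $J$, and let $\bar\sigma=n^{-1}\sum_i\sigma_i$.

Put $\rho(t)^2=E\|m(t)\|_n^2$. By the Hermite expansion, this is a power series in $t$ with nonnegative coefficients summing to at most 1. So $\rho$ is continuous and nondecreasing, and $\rho(t)^2-\rho(0)^2\le t$.

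At each fixed time, $\|m(t)\|_n$ concentrates by (F1). Moreover, $\|m(t)\|_n^2-\int_0^t\|\sigma\|_n^2$ is a martingale with quadratic variation at most $4\Lambda^2/n$. Using monotonicity of the integral on a grid with equal increments of $\rho^2$, we obtain
$$\sup_t\big|\|m(t)\|_n-\rho(t)\big|=o_P(1),\qquad\int_0^1\|\sigma\|_n^2\,dt\le1+o_P(1). \tag{6}$$

Fix a small $\epsilon$ and let $t_0=\epsilon^4$. For $t\ge t_0$, define
$$\tilde X=X(t)/\sqrt t,\qquad V_j=m(t)^\top\tilde x_j/\sqrt{2Ln},\qquad E=\{j:|V_j|>\rho(t)+\epsilon\}.$$
With high probability, Lemma A.1 holds for $\tilde X$ at all $t\in[t_0,1]$, with $C=16/\epsilon^2$. Indeed, apply it with $\epsilon/2$ on a grid of mesh $p^{-4}$. Between grid points, $\tilde X$ moves by at most 1 in norm with high probability. By (3) and (6), $|E|\le16\nu/\epsilon^2$ at all these times. We work on this event in Steps 2 and 3.

**Step 2: A potential.** Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi''\le2+2\epsilon$. One is obtained by smoothing $\min(x_+^2,1)$. Let
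$$\psi(x,\rho)=\chi\Big(\frac{|x|-\rho-\epsilon}{v-\rho-\epsilon}\Big),\qquad\Psi(t)=\sum_j\psi(V_j,\rho(t)).$$
The function $\psi$ is nonincreasing in $\rho$. With $w_\epsilon=(1+\epsilon)(v-\rho-\epsilon)^{-2}$, it satisfies $\psi_{xx}\le2w_\epsilon$ and $0\le\psi_x/x\le2w_\epsilon$. Also $N_v(\tilde\ell)\le\Psi(1)$.

To bound $\Psi(t_0)$, write $m(t_0)=m(0)+\Delta$. The vector $m(0)$ is deterministic, so only $o_P(\nu)$ of its scores exceed $\rho(0)+\epsilon/3$ in absolute value. With high probability $\|\Delta\|_n^2\le2t_0$. By (3), at most $72\epsilon^2\nu$ scores of $\Delta$ then exceed $2\epsilon/3$ in absolute value. Hence $\Psi(t_0)\le(72\epsilon^2+o_P(1))\nu$.

By Itô's formula, $V_j$ has drift $\beta_j/\sqrt t-V_j/(2t)$ and quadratic variation rate $\alpha_j^2$, where
$$\beta_j=\frac{\operatorname{tr}J_j}{\sqrt{2Ln}},\qquad\alpha_j^2=\frac{\|J^\top\tilde x_j+t^{-1/2}m^{(j)}\|^2}{2Ln}.$$
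Here $m^{(j)}\in\mathbb R^{np}$ equals $m$ in block $j$ and zero elsewhere. Since $V_j\beta_j/\sqrt t-V_j^2/(2t)\le\beta_j^2/2$, the drift of $\Psi$ is at most
$$w_\epsilon\sum_{j\in E}(\beta_j^2+\alpha_j^2)\le\frac{(1+\epsilon)w_\epsilon}{2Ln}\,Q+o(\nu),\qquad Q=\sum_{j\in E}(\operatorname{tr}J_j)^2+\|J^\top\tilde X_E\|_F^2. \tag{7}$$
The $o(\nu)$ term comes from the vectors $m^{(j)}$, which contribute $O(|E|/L)$. Since $\|\tilde X_E\|=O(\sqrt n)$, the martingale part of $\Psi$ has quadratic variation $O(\nu(\Lambda^2+1)/L)=o(\nu^2)$. It is therefore $o_P(\nu)$.

**Step 3: Bounding $Q$.** Assume $\sigma\ne0$, since otherwise $Q=0$. Let $D$ be diagonal, with $D_{ii}$ equal to $\sigma_i/\|\sigma\|_n$ clipped to $[\epsilon,1/\epsilon]$. Let $K=D^{-1/2}J$, with blocks $K_j$. Then
$$\operatorname{tr}D\le n\Big(\frac{\bar\sigma}{\|\sigma\|_n}+\epsilon\Big),\qquad\|K\|_F^2\le n\|\sigma\|_n(\bar\sigma+\epsilon\|\sigma\|_n),\qquad\|K\|^2\le\frac{\Lambda^2}\epsilon.$$

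Let $\Pi$ project onto the column space of $D^{1/2}\tilde X_E$. By Lemma A.1, the matrix $D^{1/2}\tilde X_E\tilde X_E^\top D^{1/2}$ has norm $O(n)$ and boundedly many eigenvalues above $\operatorname{tr}D+\epsilon n$. So
$$\|J^\top\tilde X_E\|_F^2\le(\operatorname{tr}D+\epsilon n)\|\Pi K\|_F^2+O(n\Lambda^2).$$
Next, $\operatorname{tr}J_j$ is the Frobenius inner product of $D^{1/2}$ and $K_j$. Since $\Pi$ has rank at most $|E|=o(n)$,
$$|\operatorname{tr}J_j|\le\sqrt{\operatorname{tr}D}\,\|(I-\Pi)K_j\|_F+\sqrt{|E|/\epsilon}\,\|\Pi K_j\|_F.$$
The main terms of these two bounds involve orthogonal parts of $K$. Squaring the second, summing over $j$ and adding the first gives
$$Q\le(\operatorname{tr}D+2\epsilon n)\|K\|_F^2+O(n\Lambda^2)\le n^2\big[(\bar\sigma+3\epsilon\|\sigma\|_n)^2+o(1)\big].$$
Insert this in (7), integrate using (6), and let $\epsilon\downarrow0$. With $w(\rho)=(v-\rho)^{-2}$, we get
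$$N_v(\tilde\ell)/\nu\le\Gamma+o_P(1),\qquad\Gamma=\int_0^1w(\rho(t))\,\bar\sigma(t)^2\,dt. \tag{8}$$

**Step 4: Passage to a scheme.** Suppose that $P(\Gamma>\mathrm{ALG}(v)+\zeta)\ge\zeta$ along a subsequence, for some $\zeta>0$. Fix a small $h$ and set $C(t)=\int_0^t\bar\sigma^2$. Let $\tau_k$ be the first time at which $C=kh$, with $\tau_k=1$ if there is none. Let $T=\lfloor C(1)/h\rfloor$, and let $r_k$ be $\|m(\tau_{k-1})\|_n$ rounded down to a multiple of $h$. By (6) and monotonicity of $w(\rho(t))$, with high probability
$$T\le2/h,\qquad\Gamma\le h\sum_{k\le T}w(r_k)+O(h).$$
The tuple $(T,r_1,\dots,r_T)$ then has boundedly many possible values. So along a further subsequence, it is constant on an event of probability bounded below, and
$$h\sum_{k\le T}w(r_k)\ge\mathrm{ALG}(v)+\zeta/2.$$

Let $P'$ be the law conditioned on that event, and take the drift $\eta$ from (F4). Put $X'=X-\int\eta$ and $m'=m-\int J\eta$. Then $m'$ is a square-integrable $P'$-martingale, and
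$$E'\sup_t\|m(t)-m'(t)\|_n^2=O(\Lambda^2/n)=o(1). \tag{9}$$

Draw a uniform index $i\in[n]$ at time zero, independently of everything else. Let $e$ be the unit vector along row $i$ of $J$, or a fixed unit vector if that row vanishes. The $P'$-martingale $B=\int\bar\sigma\,e^\top dX'$ has quadratic variation $C$, and $C(\tau_k)=kh$ almost surely for $k\le T$. Hence
$$G_k=(B(\tau_k)-B(\tau_{k-1}))/\sqrt h$$
is standard normal and independent of the information at time $\tau_{k-1}$. Together with $Y=m_i(1)$, these variables form a scheme.

By (9) and Itô's isometry, averaged over $i$, this scheme has
$$a_k=h^{-1/2}E'\int_{\tau_{k-1}}^{\tau_k}\bar\sigma^2\,dt+o(1)=\sqrt h+o(1),\qquad\rho_k\ge r_k-o(1).$$
Its value is at least $\mathrm{ALG}(v)+\zeta/2-o(1)$, which contradicts (2). Thus $\Gamma\le\mathrm{ALG}(v)+o_P(1)$, and (8) completes the proof. ∎

### A.7 Proof of Lemma A.1

For $|E|=k$, the expected norm of $X_E$ is at most $\sqrt n+\sqrt k$. By (F1) and a union bound, except with probability $pe^{-n^{2/3}/2}$, all $E$ satisfy
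$$\|X_E\|\le\sqrt n+\sqrt k+\sqrt{2k\log(ep/k)}+n^{1/3}.$$
For $k\ge n/L^2$ we have $\log(ep/k)\le(1+o(1))L$. A smaller set lies in one of size $\lceil n/L^2\rceil$, for which $\sqrt{2Lk}=o(\sqrt n)$. This proves (a).

If (b) fails, there is a matrix $B$ with $r$ orthonormal columns such that $\sum_iD_{ii}(q_i^2-1)\ge\epsilon n$. Here $q_i$ is the norm of row $i$ of $X_EB$, divided by $\sqrt r$. Then $\sum_i|q_i^2-1|\ge\epsilon^2n$, which forces
$$H:=\Big(\sum_i(q_i-1)^2\Big)^{1/2}\ge\epsilon^2\sqrt n/4.$$

For fixed $(E,B)$, the matrix $X_EB$ is standard Gaussian. The function $H$ is $r^{-1/2}$-Lipschitz in this matrix and has mean at most $\sqrt{2n/r}$. For large $r$, (F1) gives
$$P(H\ge\epsilon^2\sqrt n/8)\le e^{-r\epsilon^4n/512}.$$
There are at most $e^{Cn}$ sets $E$. For each, the matrices $B$ have a Frobenius $(1/L)$-net of size $e^{O(r\nu\log L)}=e^{o(n)}$. By (a), passing to the net changes $H$ by $o(\sqrt n)$. Taking $r$ large proves (b). ∎

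### A.8 Proof of Theorem 3.6

**Step 1: Strict inequality.** Let $c^*=\mathrm{OPT}(v)$, and let $B$ be a Brownian motion. For $\lambda>0$, put
$$F(s,x)=\log Ee^{\lambda|x+B(c^*-s)|}.$$
By the definition of $c^*$, we can choose $\lambda$ so that $F(0,0)+c^*/2=\lambda vc^*$.

Take any scheme, with signs chosen so that $a_t\ge0$. Let $c_t=a_t^2/(v-\rho_t)^2$ and $c=\sum_t c_t$. Theorems 3.2 and 3.3 imply $c\le c^*$. Using independent Brownian bridges, realize the variables $\sqrt{c_t}\,G_t$ as consecutive increments of $B$, and continue $B$ independently after time $c$.

Let $U(s)$ equal the screening direction $U_t$ on the $t$-th interval, and zero after time $c$. This drift is adapted. For $V(s)=B(s)+\int_0^sU$, we have
$$E|V(c^*)|\ge E[YV(c^*)]=\sum_t(\sqrt{c_t}\,a_t+c_t\rho_t)=vc.$$
Since $F_s+(F_{xx}+F_x^2)/2=0$, Itô's formula gives
$$\lambda E|V(c^*)|=F(0,0)+\frac c2-\frac12\int_0^{c^*}E\big(U(s)-F_x(s,V(s))\big)^2ds.$$

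For $s\le c^*/2$, the function $F$ is smooth, and it is even and $\lambda$-Lipschitz in $x$. So $|F_x(s,x)|\le C|x|$. Also $\|V(s)\|_2\le\sqrt s+s$. Hence $\|F_x(s,V(s))\|_2\le1/2$ on an interval $[0,s_0]$ that depends only on $v$. Since $\|U(s)\|_2=1$ for $s<c$, we obtain
$$\lambda vc\le\lambda vc^*-\min(s_0,c)/8.$$
This keeps $c$ away from $c^*$, uniformly over schemes.

**Step 2: Asymptotics of OPT.** As $y\to\infty$, $\mathcal R(y)=y^2/2-\log2+o(1)$. Since $c^*\to\infty$ as $v\downarrow1$, the defining equation gives $(v^2-1)c^*\to2\log2$.

**Step 3: Upper bound on $\mathrm{ALG}_T$.** Fix a scheme and a step $t$. Let $d=1-\rho_t$ and $A_t=\sum_{k\ge t}a_k^2$, and assume $A_t>0$. The variable $G=A_t^{-1/2}\sum_{k\ge t}a_kG_k$ is standard normal and independent of $\mathcal F_{t-1}$.

Let $\varepsilon\in\{\pm1\}$ be the sign of $E[Y\mid\mathcal F_{t-1}]$. Then $|Y-\varepsilon|=1-\varepsilon Y$ lies in $[0,2]$ and has mean at most $1-\rho_t^2\le2d$. Splitting at $|G|=\sqrt{2\log(e/d)}$ gives
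$$\sqrt{A_t}=E[(Y-\varepsilon)G]\le Cd\sqrt{\log(e/d)}.$$
Since $v-\rho_t=\delta+d$, it follows that $A_t\le C(v-\rho_t)^2\log(1/\delta)$ for small $\delta$.

Group the steps by the dyadic range of $v-\rho_t\in[\delta,2]$. Applying the last bound at the first step of each group shows that the group contributes $O(\log(1/\delta))$ to (2). There are $O(\min\{T,\log(1/\delta)\})$ nonempty groups.

**Step 4: Lower bound on $\mathrm{ALG}_T$.** Let $k=\min\{T,\lfloor\log(1/\delta)/3\rfloor\}$, and set $\pi_t=4^{k-t}\delta\le\sqrt\delta$ for $1\le t\le k$. Start from a uniform sign $Y_0$. Set $Y_t=-Y_{t-1}$ if $Y_{t-1}G_t<\Phi^{-1}(\pi_t)$, and $Y_t=Y_{t-1}$ otherwise. Take $Y=Y_k$.

The flips are independent. With $\rho_{k+1}=1$, for small $\delta$ we therefore have
$$\rho_t=\prod_{s\ge t}(1-2\pi_s)\ge1-3\pi_t,\qquad a_t=2\rho_{t+1}\,\varphi(\Phi^{-1}(\pi_t))\ge c\,\pi_t\sqrt{\log(1/\delta)},$$
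for an absolute constant $c>0$. Since $v-\rho_t\le4\pi_t$, each of the $k$ steps contributes at least $(c^2/16)\log(1/\delta)$ to (2). ∎
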